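\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ob}{ob}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\ov}{\mathrel{\triangleright}}

\title{Classification is equivalent to a uniform deontic explosion in Horn systems of Carmo--Jones type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kjos-Hanssen found a deontic explosion in Carmo and Jones' latest system for conditional obligation, and classified the finite models of their first one. We show that the two phenomena are linked. Take any set of Horn axioms that entails their conditions 5(a), 5(b), 5(e), and either 5(g) or strong 5(c). Its finite models can be classified by boundedly many kinds of worlds if and only if it satisfies a uniform version of the explosion: among sufficiently many independent duties, two can always be spliced into a further duty.

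For these systems, both properties are equivalent to having an Andersonian reduction with counting on finite models, and to having $2^{O(n)}$ models on $n$ worlds. When they fail there are at least $n^{(1/2-o(1))n}$ models, and the constant $1/2$ is best possible.
\end{abstract}

\section{Introduction}
The semantics of Carmo and Jones \cite{CJ97,CJ02,CJ13,CJ22} assigns to each context $X$ a family $\ob(X)$ of obligatory propositions. The conditions on $\ob$ have been criticized \cite{GS10,KH17} and revised several times. Recently Kjos-Hanssen \cite{KH26} derived an anomaly about exam grades from the 2022 conditions. He also showed that the finite models of the full 1997 system fall into just three families. He remarked that one would not expect axioms based on moral intuition to admit a classification, and proposed two tasks: to find adequate systems of this type, and to find further classifiable ones.

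We determine which systems are classifiable, among all Horn systems that keep a core common to the versions of Carmo and Jones' logic studied in \cite{KH26}. They are exactly those in which a uniform version of the grading anomaly holds. In particular the two tasks pull in opposite directions: a system whose finite models have boundedly many kinds of worlds cannot represent a long scale of grades without reversing part of it.

The closest results we know of outside deontic logic are these. For hereditary classes, a jump from exponential growth to $n^{(1/2-o(1))n}$ is known for graphs \cite{SZ94,BBW00} and for finite relational languages \cite{LT22}, and we borrow the use of interchangeable points from that work. Those theorems do not apply here, since $\ob$ relates sets of unbounded size and models need not survive the deletion of worlds. Szegedy \cite{Sz93} showed that a function whose communication complexity is bounded under every partition of its variables is computed by a program over a finite commutative monoid. Our conclusion resembles his, but our hypothesis concerns only inputs that form a sunflower. That alone is too weak (Proposition~\ref{sharp}), and the deontic axioms are needed to close the gap.

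\section{The dichotomy}
Let $W$ be a nonempty set of worlds and $\ob:\mathscr P(W)\to\mathscr P(\mathscr P(W))$. We label Carmo and Jones' conditions as in \cite{KH26}.
\begin{itemize}
\item 5(a): $\emptyset\notin\ob(X)$.
\item 5(b): $Y\in\ob(X)$ and $Y\cap X=Z\cap X$ imply $Z\in\ob(X)$.
\item 5(c): $Y,Z\in\ob(X)$ imply $Y\cap Z\in\ob(X)$.
\item 5(c$^-$): the same, provided $X\cap Y\cap Z\ne\emptyset$.
\item 5(d): $Y\in\ob(X)$ and $Y\subseteq X\subseteq Z$ imply $(Z\setminus X)\cup Y\in\ob(Z)$.
\item 5(e): $Z\in\ob(X)$, $Y\subseteq X$ and $Y\cap Z\neq\emptyset$ imply $Z\in\ob(Y)$.
\item 5(f): $X\in\ob(Y)$ and $X\in\ob(Z)$ imply $X\in\ob(Y\cup Z)$.
\item 5(g): $Y\in\ob(X)$, $Z\in\ob(Y)$ and $X\cap Y\cap Z\ne\emptyset$ imply $Y\cap Z\in\ob(X)$.
\end{itemize}

\paragraph{Systems.}
A \emph{Horn axiom} is a universally quantified implication with finitely many premises of the forms $p\in\ob(q)$, $p=\emptyset$ and $p\ne\emptyset$, and with a conclusion of the form $p\in\ob(q)$ or $\bot$. Here $p$ and $q$ are Boolean terms in set variables. Each condition above is a Horn axiom.

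\begin{definition}
A \emph{system} is any set $T$ of Horn axioms. It is a \emph{CJ system} if it entails 5(a), 5(b) and 5(e), and also entails 5(g) or entails 5(c). The number of its models on $W=\{1,\dots,n\}$ is denoted $m_T(n)$.
\end{definition}

Three operations preserve the models of any system. We may permute the worlds. We may intersect models on the same $W$, putting $\ob(X)=\bigcap_i\ob_i(X)$. And we may \emph{merge} worlds: given a partition of $W$, we take its blocks as the new worlds and restrict $\ob$ to unions of blocks.

For disjoint $A$ and $B$, write $A\ov B$ for $A\in\ob(A\cup B)$. Under 5(b) this relation determines $\ob$, and 5(a) says that $A\ov B$ implies $A\ne\emptyset$. Given these two, the conditions 5(e), 5(f) and 5(g) respectively yield:
\begin{itemize}
\item[(E)] $A\ov B$ implies $A'\ov B'$, whenever $\emptyset\ne A'\subseteq A$ and $B'\subseteq B$.
\item[(F)] $A\ov B$ and $A'\ov B'$ imply $A\cup A'\ov B\cup B'$, if these unions are disjoint.
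\item[(G)] $A\cup A'\ov B$ and $A\ov A'$ imply $A\ov A'\cup B$.
\end{itemize}

\paragraph{Explosion.}
The anomaly of \cite{KH26} starts from grades $A,B,C,D$ with $A\ov B$ and $C\ov D$. From (F) and (E) we get $C\ov B$: the student ought to get a C rather than a B. Half of one duty has been joined to half of another. We now let the number of duties, and the way they are cut in half, be arbitrary.

A \emph{duty} is a function $\sigma:W\to\{+,-,0\}$, marking each world as compliant, violating, or outside the context. It is \emph{in force} if $\sigma^{-1}(+)\ov\sigma^{-1}(-)$. Duties $\sigma_1,\dots,\sigma_k$ are \emph{independent} over a duty $\alpha$ if their \emph{petals} $\{w\mid\sigma_i(w)\ne\alpha(w)\}$ are pairwise disjoint. They are \emph{independent} if this holds for some $\alpha$, which need not be in force. For instance, duties with pairwise disjoint contexts are independent over the constant $0$. Given $S\subseteq W$, the \emph{splice} $\sigma_{ij}$ agrees with $\sigma_i$ on $S$ and with $\sigma_j$ off $S$. In the example, $S=A\cup C$.

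\begin{definition}
A system is \emph{explosive} if there is a $k\ge2$ with the following property. In every model, for any independent duties $\sigma_1,\dots,\sigma_k$ in force and any $S\subseteq W$, some splice $\sigma_{ij}$ with $i\ne j$ is in force.
\end{definition}

\paragraph{Classification.}
In the classification of \cite{KH26} there are two kinds of worlds, forbidden and not forbidden, and three recipes for $\ob$. We allow any bounded number of each.

\begin{definition}
A system is \emph{classifiable} if there is a $t$ with the following property. The worlds of each finite model can be partitioned into at most $t$ \emph{kinds}, so that whether $Y\in\ob(X)$ depends only on the numbers
\[
\min(t,|K\cap X\cap Y|),\qquad \min(t,|(K\cap X)\setminus Y|),\qquad \min(t,|K\setminus X|),
\]
where $K$ runs through the kinds.
\end{definition}

A finite model is then determined up to isomorphism by at most $t$ cardinalities and one of finitely many \emph{tables}, the table recording the dependence.

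\begin{definition}
A system has an \emph{Andersonian reduction} if there is one sentence $\varphi$ of monadic first-order logic with equality such that each finite model has subsets $V_1,\dots,V_\ell$ with
\[
Y\in\ob(X)\iff (W,X,Y,V_1,\dots,V_\ell)\models\varphi\qquad\text{for all }X,Y\subseteq W.
\]
\end{definition}

Anderson \cite{An58} defined obligation from necessity and a single sanction constant. Here several constants are allowed, together with the modalities ``in at least $j$ worlds''.

\begin{theorem}\label{main}
For a CJ system $T$ the following are equivalent.
\begin{enumerate}
\item $T$ is explosive.
\item $T$ is classifiable.
\item $T$ has an Andersonian reduction.
\item $m_T(n)\le 2^{O(n)}$.
\end{enumerate}
If they fail, then $m_T(n)\ge n^{(1/2-o(1))n}$.
\end{theorem}

The proof is in the Appendix. Most of the work lies in $(1)\Rightarrow(2)$.

Say that $T$ has the \emph{grading anomaly} if there is a $k\ge2$ such that, in every model and for all pairwise disjoint nonempty $A_1,B_1,\dots,A_k,B_k$,
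\[
A_i\ov B_i\text{ for all }i\quad\Longrightarrow\quad A_i\ov B_j\text{ for all }i,j.
\]

\begin{corollary}\label{cor}
Let $T$ be a CJ system that is classifiable with parameter $t$.
\begin{enumerate}
\item $T$ has the grading anomaly.
\item In any model, among any $t+1$ pairwise disjoint nonempty grades there are two, $G$ and $G'$, with $G\ov G'\Leftrightarrow G'\ov G$.
\item Every model, finite or infinite, has a map $\mu:\mathscr P(W)\to\{0,\dots,t\}^t$ such that whether $Y\in\ob(X)$ depends only on $\mu(X\cap Y)$, $\mu(X\setminus Y)$ and $\mu(W\setminus X)$. The map is finitely additive for addition truncated at $t$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) By Theorem~\ref{main}, $T$ is explosive. Apply Lemma~\ref{splice} with $\alpha=0$ and $S=\bigcup_iA_i$.

(2) Merge each grade into one world, and likewise the rest of $W$. Two grades are then of the same kind.

(3) Any finitely many sets lie in a finite subalgebra of $\mathscr P(W)$, which gives a finite model by merging. Counting its atoms of each kind gives a suitable $\mu$ and table on the subalgebra. Each requirement involves only the table and finitely many values of $\mu$, and there are finitely many choices for each. Compactness now gives the result.
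\end{proof}

\paragraph{The published systems.}
Let CJ97 be 5(a)(b)(c)(d)(e). Kjos-Hanssen asks whether its variant with 5(c$^-$) has a classification. In our sense it does, and so does each of its Horn extensions.

\begin{proposition}
A system that entails 5(a)(b)(e)(f), or 5(a)(b)(c$^-$)(d)(e), is an explosive CJ system. Hence it is classifiable.
\end{proposition}
\begin{proof}
As Carmo and Jones observed, the second list gives (F): use 5(d) to move both premises to the context $A\cup A'\cup B\cup B'$, and intersect. So (E) and (F) hold in both cases.

For 5(g), put $A=X\cap Y\cap Z$. By (E), the premises give $A\ov X\setminus Y$ and $A\ov (X\cap Y)\setminus Z$. By (F), $A\ov X\setminus A$, which is the conclusion.

For explosion take $k=2$, with $A\ov B$ and $A'\ov B'$. Complementing $S$ interchanges the two splices, so assume $A\cap S\ne\emptyset$. Then $A\cap S\ov B\cap S$. If $A'\not\subseteq S$, combine this with $A'\setminus S\ov B'\setminus S$ by (F). If $A'\subseteq S$, then $A\cap S\ov\emptyset$ and $A'\ov B'\setminus S$ give $A\cap S\ov B'\setminus S$ by (F) and (E), and we combine with this instead. Either way $\sigma_{12}$ is in force.
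\end{proof}

On the other side, every linear order on $W$ gives a model of 5(a)(b)(c)(e)(g): let $A\ov B$ when $A\ne\emptyset$ and all of $A$ precedes all of $B$. This system has at least $n!$ models on $n$ worlds, so it is neither explosive nor classifiable.

\paragraph{Back to grades.}
In general, explosion says more than the grading anomaly. For example, add to 5(a)(b)(e)(g) the axiom that $A\ov B$ implies $B=\emptyset$. The anomaly holds vacuously, yet any downward closed family of nonempty sets can serve as $\{A\mid A\ov\emptyset\}$. The difference disappears once we accept two special cases of (F), both valid in the linear order models.

\begin{proposition}
Let $T$ be a CJ system that entails (F) in the cases $A=A'$ and $B=B'$. Then $T$ is classifiable if and only if it has the grading anomaly.
\end{proposition}
\begin{proof}
One direction is Corollary~\ref{cor}. Conversely, assume the anomaly for $k$. By (E) and the hypothesis, a finite model is determined by the set $\{a\mid\{a\}\ov\emptyset\}$ and the digraph with arcs $a\to b$ for $\{a\}\ov\{b\}$. By Theorem~\ref{main} it suffices to show that only $2^{O(n)}$ digraphs occur.

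If there are no $k+4$ vertex-disjoint arcs, then some $2k+6$ or fewer vertices meet every arc. There are $2^{O(n)}$ such digraphs.

Otherwise any two disjoint arcs extend to $k$ disjoint arcs, so the tail of each points to the head of the other. Let $a\to b$ and $c\to d$ be any arcs with $a\ne d$. Choose disjoint arcs $p\to q$ and $p'\to q'$ avoiding $a,b,c,d$. Then $a\to q$ and $p'\to d$. These arcs are disjoint, so $a\to d$. The digraph is thus determined by its set of tails and its set of heads.
\end{proof}

\paragraph{Sharpness.}
The axioms that define a CJ system do real work in Theorem~\ref{main}.

\begin{proposition}\label{sharp}
\begin{enumerate}
\item Some explosive system entailing 5(a)(b)(c$^-$)(e) is not classifiable.
\item Some explosive system entailing 5(a)(b)(c)(d)(f)(g) is not classifiable.
\item Some CJ system has $m_T(n)=n^{(1/2+o(1))n}$.
\end{enumerate}
\end{proposition}
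\begin{proof}
For (1) and (2), take 5(a)(b) and the Horn axiom that $\ob(W)$ has no two members incomparable under inclusion. For (1), add that $Y\in\ob(X)$ whenever $X\ne W$ and $X\cap Y\neq\emptyset$. For (2), add instead that $\ob(X)=\emptyset$ whenever $X\ne W$. The listed conditions follow directly. In both cases the models correspond to chains of nonempty sets. There are at least $n!$ of these, whereas a classifiable system has $2^{O(n)}$ models.

Take eight independent duties in force. If two coincide, their splice is in force, so suppose they are distinct. At most three have context $W$, since given compliant sets $Y_1\subsetneq Y_2\subsetneq Y_3\subsetneq Y_4$, a world in $Y_3\setminus Y_2$ would lie in two petals. This settles (2). In (1), five of the duties take both values $+$ and $0$. Two of these agree as to which of the values $+$ and $0$ they take on $S$. Their splice takes both values, so it is in force.

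For (3), add to 5(a)(b)(c)(e) Horn axioms saying that $A\ov B$ implies $|A|,|B|\le1$, and that two duties in force with $B\ne\emptyset$ have equal or disjoint contexts. A model consists of a directed matching and a set $\{a\mid\{a\}\ov\emptyset\}$ containing all its tails. The number of these lies between $\lfloor n/2\rfloor!$ and $4^nn^{n/2}$.
\end{proof}

\section{Conclusion}
For CJ systems, classification by boundedly many kinds of worlds is the same property as explosion by splicing. Two questions remain.
\begin{itemize}
\item Is classifiability decidable for finitely axiomatized CJ systems? It is semidecidable by Theorem~\ref{main}. Indeed, merging the worlds on which $S,\alpha,\sigma_1,\dots,\sigma_k$ agree shows that explosion for a given $k$ can be tested on models with at most $2\cdot3^{k+1}$ worlds.
\item How large must $t$ be in terms of $k$? Our bound comes from iterating Ramsey's theorem.
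\end{itemize}

\section{Acknowledgments}
The definitions of explosion and classifiability were abstracted from the two main results of \cite{KH26}. Unlike those results, the proofs here have not been checked in a proof assistant.

\appendix
\section{Details of the dichotomy}
Besides the finite Ramsey theorem we use two standard results.
\begin{itemize}
\item The sunflower lemma \cite{ER60}: for all $r$ and $m$, every sufficiently long sequence of sets of size at most $r$ has a subsequence of length $m$ whose pairwise intersections are all equal.
\item Scott's lemma \cite{Sc80}: let $G$ be a finite nonabelian simple group and $I$ a finite set, and let $H\le G^I$ project onto each factor. Then there is a partition of $I$ into blocks $J$ such that $H$ is the direct product of subgroups $H_J\le G^J$, each isomorphic to $G$.
\end{itemize}

Let $\sigma_1,\dots,\sigma_k$ be independent over $\alpha$, and fix $S$. The \emph{type} of a world $w$ in the $i$th petal is $(1_S(w),\alpha(w),\sigma_i(w))$. There are $12$ possible types. The \emph{shape} of $\sigma_i$ is the set of types occurring in its petal.

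Suppose all the $\sigma_i$ have the same shape $\Theta$. If we merge the worlds of equal type within each petal, the worlds of the petals become the pairs $(i,\vartheta)$ with $1\le i\le k$ and $\vartheta\in\Theta$. A permutation $\pi\in\Sym(k)$ acts on these by $(i,\vartheta)\mapsto(\pi i,\vartheta)$, and fixes the other worlds. It sends $\sigma_{ij}$ to $\sigma_{\pi i,\pi j}$, where $\sigma_{ii}=\sigma_i$. To \emph{symmetrize} a model is to merge in this way and then intersect the $k!$ images. The result is a $\Sym(k)$-invariant model. If all the $\sigma_i$ were in force, they remain so, and no new duty comes into force.

In a given model, let $D$ be the set of duties that are in force or never take the value $+$. Under 5(a), the duties in force are the members of $D$ that take the value $+$. We write $\sigma[w\mapsto s]$ for $\sigma$ with its value at $w$ changed to $s$.

\emph{Through Lemma~\ref{threshold}, $T$ is a CJ system that is explosive with parameter $k$, and all models are models of $T$.}

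\begin{lemma}\label{splice}
Let $\sigma_1,\dots,\sigma_k$ be independent duties of the same shape. If all are in force, then so are all their splices. If all lie in $D$, then so do all their splices.
\end{lemma}
\begin{proof}
Suppose all are in force, and symmetrize. By explosion, some $\sigma_{ij}$ with $i\ne j$ is in force in the symmetrized model. By invariance all splices are, and hence they are in force in the original model.

Since $\Sym(k)$ permutes the merged duties $\sigma_i$ transitively, either all or none of them take the value $+$. In the latter case no splice does. This gives the second statement.
\end{proof}

From here through Lemma~\ref{threshold}, $W$ is finite. Bounds may depend on $k$ and on the displayed parameters, but never on the model.

\begin{definition}
A \emph{list assignment} $L$ gives each world a nonempty set $L(w)\subseteq\{+,-,0\}$. Let $B(L,r)$ be the set of duties $\sigma$ such that $\sigma(w)\notin L(w)$ for at most $r$ worlds $w$. A partition of $W$ \emph{controls} $B(L,r)$ if $L$ is constant on each class, and every permutation preserving each class maps $D\cap B(L,r)$ into itself.
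\end{definition}

Our aim is to control the set of all duties with boundedly many classes. We begin with lists of size one.

\begin{lemma}[proof uses Lemma~\ref{splice}]\label{ball}
For each $r$ there is a number $c(0,r)$ with the following property. If $L(w)=\{\alpha(w)\}$ for all $w$, then $B=B(L,r)$ is controlled by a partition with at most $c(0,r)$ classes.
\end{lemma}
\begin{proof}
Put $v\approx w$ if $\alpha(v)=\alpha(w)$ and exchanging $v$ with $w$ preserves $D\cap B$. This is an equivalence relation, and its classes control $B$. It suffices to bound their number within each set $\alpha^{-1}(u)$.

Call distinct $v,w\in\alpha^{-1}(u)$ \emph{separated} if there are a value $s$ and a duty $\beta\in B$ with $\beta(v)=\beta(w)=u$ such that exactly one of $\beta[v\mapsto s]$ and $\beta[w\mapsto s]$ lies in $D$. Necessarily $s\ne u$.

Suppose $H\subseteq\alpha^{-1}(u)$ consists of $r+3$ worlds, no two of them separated. Then $v\approx w$ for all $v,w\in H$. Indeed, given $\sigma\in B$, choose $x\in H\setminus\{v,w\}$ with $\sigma(x)=u$. Exchange the values at $v,x$, then at $w,v$, then at $x,w$. Each exchange stays within $B$ and involves a world whose current value is $u$, so it does not affect membership in $D$. The net effect is to exchange the values at $v$ and $w$.

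By Ramsey's theorem, it remains to bound the size of a pairwise separated set. Suppose $S=\{w_1,\dots,w_m\}$ is a large one, with witnesses $\beta_{ij}$ for $i<j$. Apply Ramsey's theorem for pairs, and reverse the numbering if necessary. Keeping $m$ large, we may assume that for a single value $s$,
\[
\beta_{ij}[w_i\mapsto s]\in D,\qquad \beta_{ij}[w_j\mapsto s]\notin D\qquad(i<j).
\]
By Ramsey's theorem for triples, we may also assume that each of the statements
\[
\beta_{ij}(w_l)=u,\qquad \beta_{il}(w_j)=u,\qquad \beta_{jl}(w_i)=u,\qquad \beta_{ij}[w_l\mapsto s]\in D
\]
has the same truth value for all $i<j<l$. The first three are true once $m\ge r+3$, because each witness differs from $\alpha$ in at most $r$ places. So every witness is constantly $u$ on $S$.

Put $\gamma_a=\beta_{2a-1,2a}$ for $2a<m$. Apply the sunflower lemma to the sets on which the $\gamma_a$ differ from $\alpha$. Then apply the pigeonhole principle to the values on the common intersection and to the shapes. We obtain $a_1<\dots<a_k$ such that the $\gamma_{a_h}$ are independent and of the same shape, over a duty that is constantly $u$ on $S$.

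For any distinct $x_1,\dots,x_k\in S$, the duties $\gamma_{a_h}[x_h\mapsto s]$ are again independent and of the same shape. Their splices along $S$ are the duties $\gamma_{a_h}[x_g\mapsto s]$. There are two cases.
\begin{itemize}
\item The fourth statement is false. Take $x_h=w_{2a_h-1}$. All $k$ duties lie in $D$, but the splice $\gamma_{a_1}[x_2\mapsto s]$ does not.
\item The fourth statement is true. Take $x_h=w_{2a_{h+1}}$ for $h<k$, and $x_k=w_m$. All $k$ duties lie in $D$, but the splice $\gamma_{a_2}[x_1\mapsto s]$ does not.
\end{itemize}
Both cases contradict Lemma~\ref{splice}.
\end{proof}

To pass to longer lists we need a form of monotonicity. This is where the deontic axioms enter.

\begin{definition}
Let $U\subseteq W$, and let $u\ne s$ be values. The triple $(U,u,s)$ is \emph{monotone} if $\sigma[w\mapsto u]\in D$ whenever $\sigma\in D$ takes the value $u$ somewhere on $U$, $w\in U$, and $\sigma(w)=s$.
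\end{definition}

\begin{lemma}\label{mono}
The triples $(U,0,+)$ and $(U,0,-)$ are always monotone. The triple $(U,-,+)$ is monotone provided that every transposition within $U$ preserves the set of members of $D$ that take the value $-$ at most once.
\end{lemma}
\begin{proof}
The first statement follows from (E) and the definition of $D$. For the second, let $A\ov B$, $a\in A\cap U$ and $b\in B\cap U$. We must show that moving $a$ from $A$ to $B$ gives a member of $D$.

Suppose 5(g) holds. If $A=\{a\}$, the new duty never takes the value $+$. Otherwise $A\setminus\{a\}\ov\{b\}$ by (E). Transposing $a$ and $b$ gives $A\setminus\{a\}\ov\{a\}$. Then (G) gives $A\setminus\{a\}\ov B\cup\{a\}$.

Suppose 5(c) holds. By (E) we have $\{a\}\ov\{b\}$, and by transposing, $\{b\}\ov\{a\}$. So $\emptyset\in\ob(\{a,b\})$, contrary to 5(a). The situation therefore does not arise.
\end{proof}

\begin{definition}
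Suppose $\{u,s\}\subseteq L(w)$ for all $w\in U$. A \emph{reduct} of $L$ along $(U,u,s)$ is obtained by deleting exactly one of $u,s$ from $L(w)$ for each $w\in U$. The choice may depend on $w$.

We say that $L$ has \emph{rank at most $0$} if all its lists are singletons. It has \emph{rank at most $d+1$} if, for some monotone triple $(U,u,s)$ as above, all its reducts along $(U,u,s)$ have rank at most $d$. We allow $U=\emptyset$.
\end{definition}

\begin{lemma}[proof uses Lemmas~\ref{splice} and~\ref{ball}]\label{rank}
For all $d$ and $r$ there is a number $c(d,r)$ with the following property. If $L$ has rank at most $d$, then $B(L,r)$ is controlled by a partition with at most $c(d,r)$ classes.
\end{lemma}
\begin{proof}
We use induction on $d$, for all $r$ at once. The case $d=0$ is Lemma~\ref{ball}.

Let $(U,u,s)$ witness that $L$ has rank at most $d+1$. Let $L_0$ be the reduct that deletes $s$ throughout $U$. Take a partition $\mathcal P$ controlling $B(L_0,r+3)$, refined so that $U$ is a union of classes. It has at most $c=2c(d,r+3)$ classes, and $L$ is constant on each of them.

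Call $\sigma\in B(L,r)$ \emph{extreme} if, on each class $C\subseteq U$ of $\mathcal P$, it takes the value $s$ fewer than $3$ times or the value $u$ fewer than $2k$ times.

\medskip\noindent\emph{Claim.} Suppose $\sigma\in D\cap B(L,r)$ takes $s$ at least $3$ times and $u$ at least $2k$ times on a class $C\subseteq U$. Then $\sigma[x\mapsto s]\in D$ for every $x\in C$ with $\sigma(x)=u$.

\medskip
Let $F=U\cap\sigma^{-1}(s)$ and $Q=C\cap\sigma^{-1}(u)$. For $A\subseteq F\cup Q$, let $\sigma_A$ equal $s$ on $A$, equal $u$ on $(F\cup Q)\setminus A$, and agree with $\sigma$ elsewhere. Thus $\sigma_F=\sigma$. By monotonicity, $\sigma_A\in D$ for all $A\subseteq F$. We show by induction on $|A|$ that $\sigma_A\in D$ whenever $|A|\le|F|+1$. The claim is the case $A=F\cup\{x\}$.

Suppose $|A|\le3$. Then $\sigma_A\in B(L_0,r+3)$. Since $|F\cap C|\ge3$, some permutation of $(F\cap C)\cup Q$ carries $A$ into $F$. As $\mathcal P$ controls $B(L_0,r+3)$, we get $\sigma_A\in D$.

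Suppose $|A|\ge4$. Write $A$ as a disjoint union $A_0\cup P_1\cup R_2$ with $|P_1|=|R_2|=2$. At least $2k-1$ worlds of $F\cup Q$ lie outside $A$. From these choose distinct singletons $P_i$ for $i\ne1$ and $R_i$ for $i\ne2$, where $1\le i\le k$. Each set $A_0\cup P_i\cup R_i$ is smaller than $A$, so the $k$ corresponding duties lie in $D$. They are independent over $\sigma_{A_0}$. With respect to $S=\bigcup_iP_i$ they all have the shape $\{(1,u,s),(0,u,s)\}$. The splice of the first with the second is $\sigma_A$, which lies in $D$ by Lemma~\ref{splice}. This proves the claim.

\medskip
An application of the claim stays within $B(L,r)$, increases the number of values $s$, and leaves a value $u$ on $U$. Repeating it leads to an extreme duty. Together with monotonicity, this shows that $D\cap B(L,r)$ consists exactly of
\begin{itemize}
\item the extreme members of $D$, and
\item the duties obtained from an extreme member of $D$ that takes the value $u$ on $U$, by changing some of its values $s$ on $U$ to $u$.
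\end{itemize}

Every extreme duty lies in $B(L',r+2kc)$ for one of the at most $2^c$ reducts $L'$ that are constant on the classes of $\mathcal P$. By induction, choose a controlling partition for each of these sets. Let $\mathcal Q$ be the common refinement of these partitions and $\mathcal P$. A permutation preserving the classes of $\mathcal Q$ preserves $U$ and the set of extreme members of $D$. By the description above, it preserves $D\cap B(L,r)$. So we may take
\[
c(d+1,r)=c\cdot c(d,r+2kc)^{2^c}.\qedhere
\]
\end{proof}

\begin{lemma}[proof uses Lemmas~\ref{mono} and~\ref{rank}]\label{kinds}
There is a number $c$ such that every finite model has a partition into at most $c$ classes for which all class-preserving permutations preserve $D$.
\end{lemma}
\begin{proof}
The constant assignment $L^+(w)=\{0,+\}$ has rank at most $1$, by way of $(W,0,+)$. So some partition $\mathcal P_0$ with at most $c_0=c(1,1)$ classes controls $B(L^+,1)$. This is the set of duties that take the value $-$ at most once. By Lemma~\ref{mono}, $(U,-,+)$ is monotone whenever $U$ lies within a class of $\mathcal P_0$.

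Now let $L(w)=\{+,-,0\}$ for all $w$. In any reduct along $(W,0,-)$, each list is $\{0,+\}$ or $\{-,+\}$. Next reduce along $(U,0,+)$, where $U$ is the set of worlds with list $\{0,+\}$. Then, for each class of $\mathcal P_0$ in turn, reduce along $(U,-,+)$, where $U$ is the set of worlds in that class with list $\{-,+\}$. Whichever reducts are chosen, only singletons remain.

So $L$ has rank at most $c_0+2$. Since $B(L,0)$ is the set of all duties, $c=c(c_0+2,0)$ works.
\end{proof}

\begin{lemma}[proof uses Lemmas~\ref{mono} and~\ref{kinds}]\label{threshold}
$T$ is classifiable.
\end{lemma}
\begin{proof}
Use the classes of Lemma~\ref{kinds} as kinds, and let $t=1+2+\dots+(c+1)$. Suppose $\sigma$ takes each of two distinct values $u,v$ at least $t$ times on a kind $K$. We show that changing one $v$ on $K$ to $u$ does not affect membership in $D$.

Choose disjoint blocks of sizes $1,\dots,c+1$ in $K$, and merge each block into one world. By Lemma~\ref{kinds} for the merged model, two blocks, of sizes $i<j$, can be exchanged there without changing $D$. After permuting $K$, we may assume that $\sigma$ is $v$ on the block of size $j$ and $u$ on the other blocks. Exchanging the values on the two blocks gives a duty $\sigma'$ with $\sigma\in D\Leftrightarrow\sigma'\in D$.

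Up to a permutation of $K$, the duty $\sigma'$ arises from $\sigma$ by $j-i\ge1$ single changes of $v$ to $u$. Both values remain present on $K$ throughout. By Lemma~\ref{mono}, one of $(K,u,v)$ and $(K,v,u)$ is monotone. So along this sequence, membership in $D$ can change in only one direction. It is the same at both ends, hence constant.

Now let $\sigma$ and $\tau$ have the same counts on each kind, after truncation at $t$. Suppose their exact counts differ on $K$. Then $\sigma$ takes some value $v$ more often than $\tau$ there, and some value $u$ less often. All four of these counts are at least $t$. Changing a $v$ of $\sigma$ to $u$ brings the exact counts closer, and preserves the truncated counts and membership in $D$. When the exact counts agree, the two duties differ by a permutation preserving the kinds. Hence $\sigma\in D\Leftrightarrow\tau\in D$.

The truncated counts also determine whether the value $+$ occurs. They therefore determine whether a duty is in force.
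\end{proof}

We turn to the other side of the dichotomy.

\begin{lemma}\label{many}
Assume $T$ entails 5(b) and is not explosive. Then $m_T(n)\ge n^{(1/2-o(1))n}$.
\end{lemma}
\begin{proof}
Call a family of independent duties in force, together with $\alpha$ and $S$, \emph{unspliced} if no $\sigma_{ij}$ with $i\ne j$ is in force. Models of $T$ contain arbitrarily large unspliced families, and subfamilies of these are unspliced. There are finitely many shapes. So for some shape $\Theta$ there are arbitrarily large unspliced families all of whose members have shape $\Theta$. Choose such a $\Theta$ with $\theta=|\Theta|$ least. Then $1\le\theta\le12$.

Let $n$ be large and $k=\lfloor(n-3)/\theta\rfloor$. Take an unspliced family of $n$ duties of shape $\Theta$, and keep $k$ of them. Replace $S$ by its intersection with their petals, which changes none of their splices. At least $\theta(n-k)\ge n-\theta k\ge3$ worlds lie outside these petals. Merge them into exactly $n-\theta k$ blocks, with $\alpha$ constant on each. Now symmetrize. We obtain a model $M$ on exactly $n$ worlds in which $\sigma_1,\dots,\sigma_k$ is still unspliced.

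The group $\Alt(k)^\Theta$ acts on these worlds, the factor indexed by $\vartheta$ permuting $(1,\vartheta),\dots,(k,\vartheta)$. The stabilizer $H$ of $M$ contains the diagonal subgroup, so it projects onto each factor. For $k\ge5$, Scott's lemma gives a partition of $\Theta$ into $b$ blocks with $|H|=(k!/2)^b$.

Suppose one block is a singleton $\{\vartheta\}$, so that $H$ contains the whole factor indexed by $\vartheta$. Modify $\alpha$ and every $\sigma_i$ so that they agree with $\sigma_1$ on $(1,\vartheta),\dots,(k,\vartheta)$. Each original $\sigma_{ij}$ differs from $\alpha$ at exactly one of these worlds, and $\Alt(k)$ is transitive. So each modified $\sigma_{ij}$, including the case $i=j$, is the image of the original one under an element of $H$. The modified family is therefore unspliced, of size $k$ and shape $\Theta\setminus\{\vartheta\}$. For large $k$ this contradicts the choice of $\Theta$.

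Hence $b\le\theta/2$. The orbit of $M$ thus contains at least
\[
(k!/2)^{\theta/2}=n^{(1/2-o(1))n}
\]
distinct models of $T$ on the same $n$ worlds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
$(1)\Rightarrow(2)$ is Lemma~\ref{threshold}.

For $(2)\Rightarrow(3)$, use $t$ predicates for the kinds. Use one more predicate for each of the finitely many tables, interpreted as $W$ for the table of the given model and as $\emptyset$ for the others. Counts truncated at $t$ are first-order expressible, so a single sentence defines $\ob$ in all finite models.

For $(3)\Rightarrow(4)$, the sets $V_1,\dots,V_\ell$ determine the model, so $m_T(n)\le2^{\ell n}$.

Lemma~\ref{many} gives $(4)\Rightarrow(1)$ and the final assertion.
\end{proof}

\end{document}
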